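\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\Ch}{\mathcal C}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\title{Heavy ball training of wide two-layer networks:\\ Global convergence without a convergence assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general global convergence theorems for noiseless mean-field training are conditional: \emph{if} the dynamics converges, its limit is optimal. We remove this condition for the heavy ball method on two-layer $\tanh$ networks. For almost every finite dataset in dimension at least four, every damping parameter, and Gaussian initialization of any variance, the mean-field dynamics converges exponentially fast to a global minimizer. Both layers are trained, the number of samples is arbitrary, and we use no noise, no regularization and no hypothesis on the trajectory. The proof rests on an effect of inertia. If training stalled, momentum would throw some neurons so deep into saturation that their output weights would grow faster than the energy allows. As a consequence, the stochastic heavy ball method (SHB) on a wide finite network converges linearly, follows its mean-field limit for all time, and remains dropout-stable.
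\end{abstract}

\section{Introduction}

In the mean-field scaling, the training of a wide network is described by the evolution of the law of one neuron \cite{MMN,CB}. This description allows the features to move, and it is meant to explain why gradient methods solve a non-convex problem. Without added noise, the explanation has a gap. Chizat and Bach \cite{CB} showed that a convergent gradient flow can only converge to a global minimizer, and they left convergence as an assumption. A hypothesis of this kind is still present in the extensions to other activations and to three layers \cite{Woj,PN,PPP}.

The same is true with momentum. Wu, Kungurtsev and Mondelli \cite{WKM} derived the mean-field limit of the stochastic heavy ball method (SHB). They proved global optimality for three layers under an assumption on the mode of convergence, and asked whether it can be relaxed. They also observed that no convergence rate is known for the noiseless dynamics, and that their finite-width bounds degrade doubly exponentially with the training time.

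We address these three problems for two-layer $\tanh$ networks on finite data. Our contributions are the following.
\begin{enumerate}
\item For almost every dataset, the mean-field heavy ball dynamics reaches the minimum of the risk, and both the risk and the weights converge exponentially (Theorem~\ref{thm:main}). The number of samples may exceed the dimension by any amount.
\item We identify a mechanism, absent from gradient flow, by which momentum rules out stalling (Proposition~\ref{prop:eject}). It does not require the residual to converge.
\item We prove an error bound for approximate critical points that is uniform in the width and in the size of the weights (Proposition~\ref{prop:two}).
\item We deduce linear convergence of SHB at finite width, together with a mean-field approximation and dropout stability that hold uniformly in time (Theorem~\ref{thm:shb}).
\end{enumerate}

\textbf{Organization of the paper.} Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the main theorem and outlines its proof. Section~\ref{sec:shb} treats finite networks, and Section~\ref{sec:disc} lists what remains open. Complete proofs are in the appendices.

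\section{Related work}\label{sec:rel}

\textbf{Conditional global convergence.} The argument of \cite{CB} finds a region in which output weights grow whenever the dynamics stays near a non-optimal point. Wojtowytsch \cite{Woj} combined this idea with the sublinear growth of second moments, for ReLU networks whose velocity potential converges. Petit, Poon and Peyr\'e \cite{PPP} construct such escape regions for a large class of models, and assume convergence in Wasserstein distance. The three-layer theorems of \cite{PN,WKM} assume convergence of the weights and uniform decay of a gradient. Our final contradiction, that output weights cannot grow linearly, comes from this line of work.

\textbf{Results without a convergence assumption.} With Brownian noise, the heavy ball dynamics minimizes a free energy \cite{KCH}. Without noise, gradient flow converges linearly when the inputs are linearly independent and the output weights are fixed \cite{CVB}, and local rates are known for ReLU networks \cite{CCCF}. For momentum, linear convergence is known in the kernel regime \cite{WLA}, and for linear networks under a condition on the energy and the damping \cite{ZP}. Noiseless mean-field Adam approaches the set of critical laws under a tightness assumption \cite{HC}. Glasgow and Bruna \cite{GB} derive finite-width bounds that are uniform in time from an assumed decay rate of the mean-field loss.

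\textbf{Tools from geometry and dynamics.} Proposition~\ref{prop:two} is in the spirit of the Sard theorem at infinity \cite{KOS} and of the generic regularity of semialgebraic problems \cite{DIL}. O-minimality is applied to divergent training at fixed width in \cite{KGDJ}. We also use the finiteness of billiard reflections in a polyhedral cone \cite{Sin}, and Lyapunov functions with a cross term as in \cite{HJ}.

\section{Problem setup}\label{sec:setup}

\subsection{Network architecture}

The data are $(x_i,y_i)_{i\in[m]}$, with $x_i\in\R^D$, $D\ge4$ and $m\ge2$. The labels lie in an open interval $\mathcal Y$. A neuron is a pair $\theta=(a,w)\in\R\times\R^D$. We identify a network of width $n$ with its vector of outputs
\[
f=\frac1n\sum_{j=1}^n a_j\phi(w_j)\in\R^m,\qquad \phi(w)=\big(\tanh(w\cdot x_i)\big)_{i\in[m]} .
\]
The risk is $R(f)=R_y(f)=\frac1m\sum_i\ell(y_i,f_i)$. We write $R_{\min}$ for its minimum over $\R^m$, that is, over all predictors.

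\subsection{Training algorithm}

As in \cite{WKM}, SHB with damping $\gamma>0$ and step $\varepsilon$ updates $\Theta=(\theta_j)_{j\in[n]}$ by
\begin{equation}\label{eq:shb}
\Theta_{k+1}=\Theta_k+(1-\gamma\varepsilon)(\Theta_k-\Theta_{k-1})-\varepsilon^2G_k,\qquad \Theta_{-1}=\Theta_0 .
\end{equation}
Here $G_k$ is $n$ times the gradient of the loss at a data point drawn uniformly and independently at each step.

For $\rho\in\R^m$, put $h_\rho(w)=\rho\cdot\phi(w)$. The mean-field limit of \eqref{eq:shb} is the ODE
\begin{equation}\label{eq:ode}
\ddot a+\gamma\dot a=h_{\rho(t)}(w),\qquad \ddot w+\gamma\dot w=a\nabla h_{\rho(t)}(w),\qquad \dot\theta(0)=0,
\end{equation}
where $\theta(0)$ is random and the \emph{residual} $\rho$ is given by
\begin{equation}\label{eq:self}
\rho(t)=-\nabla R(f(t)),\qquad f(t)=\E\big[a(t)\phi(w(t))\big].
\end{equation}

\subsection{Assumptions}

Let $S_i$ denote the orthogonal reflection in the hyperplane $x_i^\perp$.

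\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} (Loss) $\ell$ is real analytic on $\mathcal Y\times\R$, with $\partial_2^2\ell>0$ and $\partial_1\partial_2\ell<0$, and each $\ell(y,\cdot)$ attains its minimum.
\item\label{A2} (Initialization) $a(0)$ and $w(0)$ are independent and sub-Gaussian, and $w(0)$ has a density bounded below by $ce^{-C|w|^2}$ for some $c,C>0$.
\item\label{A3} (General position) Every family of at most four inputs is linearly independent.
\item\label{A4} (No orthogonality) $x_j\cdot S_{k_1}\cdots S_{k_r}x_i\neq0$ for all $r\ge0$ and all $i,j,k_1,\dots,k_r\in[m]$.
\end{enumerate}
\end{assumption}

Condition \ref{A1} covers the square loss, the loss $\log\cosh(u-y)$, and the cross-entropy $\log(1+e^u)-yu$ with $y\in(0,1)$. Condition \ref{A2} covers every non-degenerate Gaussian $w(0)$, with $a(0)$ Gaussian, bounded or zero.

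Conditions \ref{A3}--\ref{A4} hold for almost all inputs. Indeed, each of the countably many expressions in \ref{A4} is analytic in the nonzero inputs, and it does not vanish when they all coincide. The same reasoning applies to inputs on the unit sphere, and to inputs whose last coordinate is $1$, which models a bias.

The system \eqref{eq:ode}--\eqref{eq:self} has a unique global solution. On $[0,T]$, a neuron depends on a bounded $\rho$ with Lipschitz constant $e^{C_T(1+|a(0)|)}$. This is integrable, so Picard iteration applies as in \cite[Theorem 4.1]{WKM}. The energy identity of Lemma~\ref{lem:apriori} keeps $\rho$ bounded.

\section{Global convergence of the mean-field ODE}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There is a Lebesgue-null set $\mathcal N\subset\mathcal Y^m$, depending only on the inputs and the loss, with the following property. For every $y\notin\mathcal N$ and every $\gamma>0$, there are $C,\lambda>0$ and a limit $\theta(\infty)$ such that the solution of \eqref{eq:ode}--\eqref{eq:self} satisfies, for all $t\ge0$,
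\[
R(f(t))-R_{\min}\le Ce^{-\lambda t},\qquad |\theta(t)-\theta(\infty)|\le C(1+|a(0)|)e^{-\lambda t}\quad\text{almost surely.}
\]
\end{theorem}

The conclusion therefore holds with probability one if the samples are drawn from a law with a density. It also holds for any given dataset after an arbitrarily small perturbation with a density. The constants depend on the data, the loss, $\gamma$ and the initial law.

We sketch the proof, which occupies Appendices~\ref{app:apriori}--\ref{app:main}. Energy dissipation gives $\E a(t)^2=o(t)$. For generic labels, our error bound then shows that $\rho(t)$ converges \emph{on average} to some $\rho^*$. We have to show that $\rho^*=0$.

An escape region does not suffice for this. The residual could still make brief excursions, and a neuron with $a\approx t$ reacts in time $t^{-1/2}$, so an excursion could expel it from the region. Saturated neurons are insensitive to excursions, but they are too rare. At a time $T$, they must lie at distance about $\log T$ from all the hyperplanes $x_i^\perp$. Their Gaussian mass is then $e^{-c\log^2T}$, whereas a contradiction needs mass at least of order $1/T$.

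Momentum supplies the missing neurons. A neuron with $a\approx T$ that is pulled across a hyperplane leaves it at speed $\sqrt T$. It follows a billiard path and comes to rest at distance of order $\sqrt T$ from every hyperplane. It then stays saturated until time $T'=e^{c\sqrt T}$, whatever the residual does. We show that a set of neurons of mass at least $e^{-CT^{1/3}}\gg1/T'$ has this fate, and lands where its output weights grow linearly. This contradicts $\E a(T')^2=o(T')$. Residuals supported on at most two data points need additional arguments.

\section{Consequences for finite networks: Linear convergence and dropout stability}\label{sec:shb}

Initialize the $n$ neurons of SHB independently with the law of $\theta(0)$. Let $\theta(t,j)$ be the mean-field trajectory that starts at the same point as neuron $j$. Write $\Theta_k(j)$ for that neuron and $f_k$ for the network output at step $k$.

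\begin{theorem}\label{thm:shb}
In the setting of Theorem~\ref{thm:main}, suppose that $a(0)$ is bounded. There is $\lambda>0$ such that, for every $\delta>0$, there are $C,n_0,\varepsilon_0>0$ with the following property. If $n\ge n_0$ and $\varepsilon\log n\le\varepsilon_0$, then with probability at least $1-\delta$:
\begin{enumerate}[label=(\roman*)]
\item the iterates converge to a global minimizer, and $R(f_k)-R_{\min}\le Ce^{-\lambda\varepsilon k}$ for all $k$;
\item $\sup_{t\ge0}\max_{j\in[n]}|\Theta_{\lfloor t/\varepsilon\rfloor}(j)-\theta(t,j)|\le\delta$;
\item at every step, averaging over a prescribed set of at least $n/2$ neurons, instead of all of them, changes the risk by at most $\delta$.
\end{enumerate}
\end{theorem}

The approximation and dropout guarantees of \cite{WKM} concern a fixed time horizon. Here one width and one step size serve for the whole of training, including its limit. The proof is in Appendix~\ref{app:shb}.

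\section{Discussion and future directions}\label{sec:disc}

Theorem~\ref{thm:main} shows that momentum and a standard initialization are enough to train a wide two-layer network to optimality. It has the following limitations.

\textbf{Exceptional data.} We do not know whether the null set $\mathcal N$ is needed. In particular, the theorem says nothing about one prescribed label vector, such as an element of $\{\pm1\}^m$. It also does not cover data distributions with infinite support.

\textbf{Constants.} The proof is by contradiction. It gives no explicit bound on $C$, on $\lambda$ or on the required width.

\textbf{Other models.} We use that $\tanh$ is odd and saturates exponentially. We have not removed the convergence assumption from the three-layer theorem of \cite{WKM}. Finally, our proof needs inertia, but it does not show that gradient flow fails.

\begin{thebibliography}{99}\small
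\bibitem{CVB} Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.
\bibitem{CB} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem{CCCF} L. Chizat, M. Colombo, R. Colombo, X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.
\bibitem{DIL} D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 2016.
\bibitem{GB} M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
\bibitem{HJ} A. Haraux, M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. J. Differential Equations 144, 1998.
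\bibitem{HC} E. Huffman, A. Cohen. Long-time behavior of zero-noise mean-field Adam. arXiv:2611.01658.
\bibitem{KGDJ} J. Kranz, D. Gallon, S. Dereich, A. Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.
\bibitem{KCH} W. Krichene, K. Caluya, A. Halder. Global convergence of second-order dynamics in two-layer neural networks. arXiv:2007.06852.
\bibitem{KOS} K. Kurdyka, P. Orro, S. Simon. Semialgebraic Sard theorem for generalized critical values. J. Differential Geom. 56, 2000.
\bibitem{Loi} T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. Illinois J. Math. 42, 1998.
\bibitem{MMN} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS 115, 2018.
\bibitem{Mil} C. Miller. Expansions of the real field with power functions. Ann. Pure Appl. Logic 68, 1994.
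\bibitem{PPP} R. Petit, C. Poon, G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\bibitem{PN} H. T. Pham, P.-M. Nguyen. Global convergence of three-layer neural networks in the mean field regime. ICLR, 2021.
\bibitem{Sin} Ya. G. Sinai. Billiard trajectories in a polyhedral angle. Russian Math. Surveys 33, 1978.
\bibitem{WLA} J.-K. Wang, C.-H. Lin, J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum. ICML, 2021.
\bibitem{Woj} S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.
\bibitem{WKM} D. Wu, V. Kungurtsev, M. Mondelli. Mean-field analysis for heavy ball methods: Dropout-stability, connectivity, and global convergence. TMLR, 2023. arXiv:2210.06819.
\bibitem{ZP} S. Zhang, G. Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
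\end{thebibliography}

\appendix

\paragraph{Organization of the appendix.} Appendix~\ref{app:apriori} contains the energy estimates. Appendix~\ref{app:avg} shows that the residual converges on average, and Appendix~\ref{app:eject} constructs the ejected neurons. Theorems~\ref{thm:main} and~\ref{thm:shb} are proved in Appendices~\ref{app:main} and~\ref{app:shb}. Two geometric lemmas are deferred to Appendix~\ref{app:tech}.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data and on the solution, but not on time. A \emph{trajectory} is a solution of \eqref{eq:ode} from any initial point, driven by the residual $\rho$ of the mean-field solution. We write $z_j=w\cdot x_j$.

\section{A-priori estimates}\label{app:apriori}

Define
\begin{gather*}
K(t)=\E|\dot\theta(t)|^2,\qquad \bar K(t)=\int_t^{t+1}K,\qquad \En(t)=\gamma\int_t^\infty K,\\
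A(t)=1+\big(\E a(t)^2\big)^{1/2},\qquad q(t)=A(t)\bar K(t)^{1/2},\qquad g(t)=A(t)^2+\int_0^t\En .
\end{gather*}

\begin{lemma}\label{lem:apriori}
The functions $f,\rho,K$ are bounded, and $|\dot a|\le C$ on every trajectory. There is a constant $R_\infty$ with $R(f)+K/2=R_\infty+\En$, and $\En$ decreases to $0$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $g(t)=o(t)$, and $g(t)\le Cg(s)$ whenever $s\le t\le2s$;
\item $\int_s^{2s}q\le Cg(s)$ and $q(t)^2\le Cg(t)^2/t$;
\item $\int_t^{t+1}(|\dot f|+|\dot\rho|)\le Cq(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ode}--\eqref{eq:self}, $\frac{d}{dt}(R(f)+K/2)=-\gamma K$. By \ref{A1}, $R$ is bounded below and has compact sublevel sets. This gives the first assertions; $\dot a$ is bounded because $h_{\rho(t)}$ is.

For $s\le t$, the Cauchy--Schwarz inequality and the monotonicity of $\En$ give
\[
A(t)\le A(s)+\sqrt{(t-s)\En(s)/\gamma},\qquad s\En(s)\le g(s),\qquad \int_0^{2s}\En\le2\int_0^s\En .
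\]
Since $\En(s)\to0$, these imply (i). For (ii), use in addition $\int_s^{2s}\bar K^{1/2}\le\sqrt{s\En(s)/\gamma}$ and $\bar K\le\En/\gamma$. For (iii), note that $|\dot\rho|\le C|\dot f|\le CA\sqrt K$, and that $A\le CA(t)$ on $[t,t+1]$.
\end{proof}

\section{Convergence of the residual on average}\label{app:avg}

\subsection{An error bound for generic labels}

\begin{definition}\label{def:crit}
A vector $f\in\R^m$ is \emph{$\eta$-critical} for $y$ if there are $\rho\in\R^m$ and a finite signed measure $\nu$ on $\R^D$ such that
\[
f=\int\phi\,d\nu,\qquad |\rho+\nabla R_y(f)|+\int\big(|h_\rho|+|\nabla h_\rho|\big)\,d|\nu|\le\eta .
\]
\end{definition}

\begin{proposition}\label{prop:two}
For almost every $y\in\mathcal Y^m$ and every $B>0$, there is $C$ such that, for all $\eta\ge0$ and all $\eta$-critical $f,f'\in[-B,B]^m$,
\[
|f-f'|\le C\big(\eta+|R_y(f)-R_y(f')|\big).
\]
\end{proposition}

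\begin{proof}
It suffices to fix an integer $B$ and to let $y$ range over a compact box in $\mathcal Y^m$. We use the notion of definability recalled in Appendix~\ref{app:tech}.

The two integrals in Definition~\ref{def:crit} form a vector of $\R^{m+1}$. It lies in the convex cone generated by the vectors $(\pm\phi(w),|h_\rho(w)|+|\nabla h_\rho(w)|)$. By Carath\'eodory's theorem, we may therefore take $\nu=\sum_{k=0}^m\beta_k\delta_{w_k}$. In the coordinates $v_{kl}=e^{w_{kl}}>0$, both $\phi(w_k)$ and $\nabla\phi(w_k)$ are rational functions of the products $\prod_lv_{kl}^{2x_{il}}$. Hence being $\eta$-critical is a definable condition, and the set of $y$ for which no constant $C$ works is definable.

Suppose that this set is not null. Then it contains an open box $O$. By definable choice, there are definable functions $\eta,\beta_k,v_k,\rho,\beta'_k,v'_k,\rho'$ of $(y,\delta)\in O\times(0,1)$ that describe two $\eta$-critical points $f,f'\in[-B,B]^m$ with
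\begin{equation}\label{eq:viol}
\delta|f-f'|>\eta+|\Delta|,\qquad \Delta:=R_y(f)-R_y(f').
\end{equation}
Apply Lemma~\ref{lem:log} to $\beta_k$, $v_{kl}$, $2B+f_i$, their primed versions, and $\Delta$. We obtain a point $y\in O$ at which, for all small $\delta$,
\[
|\nabla_y\beta_k|\le C|\beta_k|,\qquad |\nabla_yw_k|\le C,\qquad |\nabla_yf|\le C,\qquad |\nabla_y\Delta|\le C|\Delta|,
\]
and likewise with primes. It follows that
\[
\rho\cdot\partial_{y_i}f=\sum_k\big(h_\rho(w_k)\,\partial_{y_i}\beta_k+\beta_k\nabla h_\rho(w_k)\cdot\partial_{y_i}w_k\big)=O(\eta).
\]
Thus $\nabla R_y(f)\cdot\partial_{y_i}f=O(\eta)$, and the same holds for $f'$. By the chain rule,
\[
\partial_{y_i}\Delta=\tfrac1m\big(\partial_1\ell(y_i,f_i)-\partial_1\ell(y_i,f_i')\big)+O(\eta).
\]
Since $\partial_1\partial_2\ell(y_i,\cdot)\le-c$ on $[-B,B]$, we get $|f-f'|\le C(\eta+|\Delta|)$. This contradicts \eqref{eq:viol} for small $\delta$.
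\end{proof}

Let $\mathcal N$ consist of the exceptional labels of Proposition~\ref{prop:two}, together with those for which $\partial_2\ell(y_j,0)=0$ for some $j$. It is a null set by \ref{A1}. From now on, $y\notin\mathcal N$.

\subsection{Application to the dynamics}

\begin{lemma}\label{lem:crit}
For every $t\ge0$, the vector $f(t)$ is $Cq(t)$-critical.
\end{lemma}

\begin{proof}
Fix a smooth probability density $\chi$ supported in $(0,1)$. Take $\nu=\E[a(t)\delta_{w(t)}]$ and $\bar\rho=\int\chi(u-t)\rho(u)\,du$. Lemma~\ref{lem:apriori}(iii) gives $|\bar\rho-\rho(t)|\le Cq(t)$.

Let $d=\int_t^{t+1}|\dot\theta|$, so that $\E d^2\le\bar K(t)$. Integrate \eqref{eq:ode} against $\chi(\cdot-t)$. The left-hand sides are $O(d)$, after an integration by parts. On the right-hand sides, replace $\theta(u)$ by $\theta(t)$, from which it differs by at most $d$. This gives
\[
|h_{\bar\rho}(w(t))|\le Cd,\qquad |a(t)\nabla h_{\bar\rho}(w(t))|\le C(1+|a(t)|)d .
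\]
Hence $\int(|h_{\bar\rho}|+|\nabla h_{\bar\rho}|)\,d|\nu|\le C\,\E[(1+|a(t)|)d]\le Cq(t)$.
\end{proof}

\begin{proposition}\label{prop:avg}
There is $f^*\in\R^m$ with $R(f^*)=R_\infty$ such that, with $\rho^*=-\nabla R(f^*)$ and for $T\ge1$,
\begin{gather}
|f(t)-f^*|\le C\big(q(t)+|R(f(t))-R(f^*)|\big),\label{eq:eb}\\
J(T):=\int_0^T\big(|\rho-\rho^*|+|\dot\rho|\big)\le C\sum_{0\le k\le\log_2T}g(2^{-k}T)=o(T).\label{eq:J}
\end{gather}
Moreover, $\rho^*\cdot f^*=0$, and $\rho^*$ does not have exactly one nonzero coordinate.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:apriori}, $\int_0^T(q+\En+K)$ is bounded by a constant times the sum in \eqref{eq:J}, and this sum is $o(T)$. So there are times $t_k\to\infty$ with $q(t_k)+K(t_k)\to0$ along which $f(t_k)$ converges. Its limit $f^*$ satisfies $R(f^*)=R_\infty$.

Apply Proposition~\ref{prop:two} to $f(t)$ and $f(t_k)$, and let $k\to\infty$. This gives \eqref{eq:eb}. Since $|R(f)-R_\infty|\le\En+K$, estimate \eqref{eq:J} follows from \eqref{eq:eb} and Lemma~\ref{lem:apriori}(iii).

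Let $(\bar\rho_k,\nu_k)$ be the pair from Lemma~\ref{lem:crit} at time $t_k$. Then $\bar\rho_k\to\rho^*$ and $\bar\rho_k\cdot f(t_k)=\int h_{\bar\rho_k}d\nu_k\to0$. Hence $\rho^*\cdot f^*=0$.

Suppose that $\rho^*$ has exactly one nonzero coordinate. Since $|\tanh|+\sech^2\ge1$, we have $|h_{\bar\rho_k}|+|\nabla h_{\bar\rho_k}|\ge c$ on $\R^D$ for large $k$. So $|\nu_k|(\R^D)\to0$, and $f^*=0$. But then all $m\ge2$ coordinates of $\rho^*$ are nonzero, because $y\notin\mathcal N$.
\end{proof}

\section{Ejection of neurons}\label{app:eject}

In this appendix we assume $\rho^*\ne0$. Put $I=\{j:\rho_j^*\ne0\}$ and $U(t)=\int_0^t\rho$. By \eqref{eq:J}, $U(t)=t\rho^*+o(t)$.

We call $x_j^\perp$ the $j$-th \emph{wall}. The walls indexed by $I$ cut $\R^D$ into open convex cones. Let $\Ch$ be a cone on which $\sum_{j\in I}\rho_j^*\sign z_j$ takes its largest value $M$. We may reverse the sign of $x_j$ together with the $j$-th coordinates of $f$ and $\rho$; this preserves \eqref{eq:ode}, \ref{A3} and \ref{A4}. So we assume that
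\[
\Ch=\{w:z_j>0\text{ for all }j\in I\}.
\]
An index $j\in I$ is a \emph{facet} if some point of $\overline\Ch$ lies on wall $j$ and on no other wall indexed by $I$. Crossing a facet $j$ leads to a cone with value $M-2\rho_j^*$. All values lie in $[-M,M]$ by oddness, so $0<\rho_j^*\le M$.

\begin{definition}
Let $i$ be a facet with the smallest $\rho_i^*$ among the facets. Let $p\in\overline\Ch$ lie on wall $i$ and on none of the other $m-1$ walls. The vector $s\in\{\pm1\}^m$ with $s_i=-1$ and $s_j=\sign(p\cdot x_j)$ for $j\ne i$ is called an \emph{entry pattern}.
\end{definition}

An entry pattern is the sign vector of a neuron just outside $\Ch$, behind its weakest facet. It satisfies $\rho^*\cdot s=M-2\rho_i^*$. The output weight of a saturated neuron with this sign vector is about $U(t)\cdot s/\gamma$. The next result says that this weight cannot be large and positive on average.

\begin{proposition}\label{prop:eject}
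Let $s$ be an entry pattern and let $\kappa>0$. There is no sequence $T\to\infty$ with numbers $N=N(T)$ such that
\begin{equation}\label{eq:hyp}
N\ge\kappa\sqrt T,\qquad \sup_{t\le T}|U(t)\cdot s|\le N,\qquad \int_0^TU(t)\cdot s\,dt\ge\kappa NT .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that such a sequence exists. All limits are taken along it, and $o(\cdot)$ terms are uniform in time. Since $\rho$ is bounded, $N\le CT$.

The points $p$ that give the pattern $s$ form a relatively open subset of wall $i$. We can therefore fix one to which Lemma~\ref{lem:bill} applies. Set
\[
L=\log^2T,\qquad H=\min\Big\{\log T,\sqrt{T/(1+J(2T))}\Big\}\to\infty,\qquad r=e^{-N^{1/3}} .
\]
By the pigeonhole principle, there is $a_0$ with $|a_0|\le C$ and $\Pr(|a(0)-a_0|\le r)\ge cr$. We construct one trajectory that starts with output weight $a_0$, and then show that its neighbours follow it.

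\medskip\noindent\emph{Step 1: choice of a time.} Let $b$ solve $\ddot b+\gamma\dot b=\rho\cdot s$ with $b(0)=\dot b(0)=0$. Then $b=U\cdot s/\gamma+O(1)$. By \eqref{eq:J} and \eqref{eq:hyp}, there is $c_0>0$ with
\[
\int_0^Tb\rho_i=\rho_i^*\int_0^Tb+O(NJ(T))\ge2c_0NT .
\]
The function $X(t)=\int_0^t(b\rho_i-c_0N)$ is $CN$-Lipschitz on $[0,T]$, and $X(T)\ge c_0NT$. Its running maximum increases only where it equals $X$. So the set of $t\le T$ with $X(t)=\max_{[0,t]}X$ has measure at least $cT$.

On the other hand, the integral over $[0,T]$ of $|\rho(t)-\rho^*|+\int_t^{t+H}|\dot\rho|$ is at most $(1+H)J(2T)=o(T)$. Hence there is $t_1\in(0,T]$ such that
\begin{equation}\label{eq:t1}
\int_t^{t_1}b\rho_i\ge c_0N(t_1-t)\quad\text{for all }t\le t_1,\qquad \sup_{[t_1,t_1+H]}|\rho-\rho^*|=o(1).
\end{equation}
Letting $t\uparrow t_1$ shows that $b(t_1)\ge cN$.

\medskip\noindent\emph{Step 2: approach to wall $i$.} Write $z=z_i$, and put
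\[
Z=\exp(-2z-2\dot z/\gamma),\qquad P=N\sqrt H .
\]
Consider the trajectories with $a(0)=a_0$ and $w(0)=Lp+z(0)x_i/|x_i|^2$, where $Z(0)=e^{-2z(0)}$ ranges over $[P,T^3]$. We claim that, for $t\le t_1$ and as long as $Z\ge P$,
\begin{equation}\label{eq:Z}
|\dot z|\le CH^{-1/2},\qquad a=b+o(N),\qquad \dot Z=-\frac{8|x_i|^2}{\gamma}\,b\rho_i+o(N).
\end{equation}

Assume provisionally that $|\dot z|\le1$, $|a-b|\le N$, $Z\le2T^3$, and that $w$ is within distance $1$ of the line $Lp+\R x_i$. Then $|z|\le C\log T$, so $s_jz_j\ge cL$ for $j\ne i$. The other walls thus exert a force $O(T^{-10})$ on $w$, and
\begin{equation}\label{eq:z}
\ddot z+\gamma\dot z=|x_i|^2a\rho_i\sech^2z+O(T^{-10}).
\end{equation}
Moreover, $\sech^2z=4Z^{-1}e^{-2\dot z/\gamma}(1+O(1/P))$. The right-hand side of \eqref{eq:z} is therefore $O(N/P)$, which gives the first claim.

Next, $h_{\rho}(w)=\rho\cdot s+O(1/P)$. Hence $|a-b|\le C+CT/P$, and this is $o(N)$ because $T\le N^2/\kappa^2$. The third claim follows from $\dot Z=-2Z(\ddot z+\gamma\dot z)/\gamma$. Finally, $Z\le T^3+CNT$, and the distance of $w$ to the line is $O(T^{-9})$. All provisional bounds have been improved, so \eqref{eq:Z} holds by continuity.

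Let $\mathcal Z$ be the set of values $Z(0)$ for which $Z>P$ on $[0,t_1]$ and $Z(t_1)>2P$. It is relatively open in $[P,T^3]$. It contains $T^3$ but not $P$. For $Z(0)\in\mathcal Z$, \eqref{eq:t1} and \eqref{eq:Z} give
\begin{equation}\label{eq:hist}
Z(t)\ge2P+cN(t_1-t)\qquad\text{for }0\le t\le t_1 .
\end{equation}
Our \emph{reference trajectory} is the one with $Z(0)=\inf\mathcal Z$. It satisfies \eqref{eq:hist} by continuity. Since $\inf\mathcal Z\notin\mathcal Z$, it has $Z(t_1)=2P$.

\medskip\noindent\emph{Step 3: acceleration.} Let $\alpha=a(t_1)$, so that $cN\le\alpha\le CN$. On $[t_1,t_1+H]$ we have $a=\alpha+O(H)$, and hence
\begin{equation}\label{eq:coef}
a\rho_j=\alpha\,(\rho_j^*+o(1))\qquad\text{for all }j\in[m].
\end{equation}
At time $t_1$, the quantity $Ne^{2z}$ is comparable to $H^{-1/2}$, and $|\dot z|\le CH^{-1/2}$. While $z(t_1)-1\le z\le0$, equation \eqref{eq:z} remains valid, and its right-hand side is positive and comparable to $Ne^{2z}$. So $z$ decreases by at most $CH^{-1/2}$, and after a time $O(1)$ the velocity $\dot z$ becomes and stays positive.

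From a point with $\dot z\ge0$ and $Ne^{2z}=\Phi$, the coordinate $z$ gains one unit, or reaches $0$, within time $C(\Phi^{-1}+\Phi^{-1/2})$. Summing the geometric series, $z$ reaches $0$ at a time $t_2\le t_1+C\sqrt H\le t_1+H/2$.

Multiply \eqref{eq:z} by $\dot z$ and integrate over the period in which $\dot z>0$. This first gives $\dot z\le C\sqrt N$. The loss to friction is then at most $C\sqrt N\log T=o(N)$, and we obtain
\begin{equation}\label{eq:launch}
\tfrac12\dot z(t_2)^2=\alpha|x_i|^2(\rho_i^*+o(1)),\qquad \int_{t_1}^{t_2}N\sech^2z\le C\sqrt N .
\end{equation}
The second bound comes from integrating \eqref{eq:z} itself. We also have $w(t_2)=Lp+o(1)$, and the component of $\dot w(t_2)$ orthogonal to $x_i$ is $o(1)$.

\medskip\noindent\emph{Step 4: billiard flight.} Let $\omega$ be the path of Lemma~\ref{lem:bill}, run at speed $2\sqrt{\rho_i^*}$. Fix a time $u_0$ after its last encounter with a wall. We use the fast time $\tau=\sqrt\alpha\,(t-t_2)\in[0,u_0L]$, and denote $\tau$-derivatives by primes. This interval ends at a time $t_3=t_2+o(1)$. By \eqref{eq:coef},
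\[
w''=\sum_j(\rho_j^*+o(1))\sech^2(z_j)\,x_j-\gamma\alpha^{-1/2}w' .
\]
We claim that $w(\tau)=L\omega(\tau/L)+o(L)$, and that between encounters $w'$ converges to the velocity of $\omega$. We argue by induction over the finitely many encounters. The argument also shows that $|w'|$ stays bounded, so that friction is $o(1/L)$.

Outside the slabs $\{|z_j|\le\sqrt L\}$, we have $w''=o(1/L)$, so the velocity changes by $o(1)$. Since $\omega$ meets one wall at a time, $w$ is in at most one slab at a time. In slab $j$, the velocity along the wall changes by $o(1)$, and
\[
z_j''=|x_j|^2(\rho_j^*+o(1))\sech^2z_j+o(1/L).
\]
On every interval on which $z_j$ is monotone, the quantity
\[
\tfrac12(z_j')^2+|x_j|^2\rho_j^*(1-\tanh z_j)
\]
is therefore constant up to $o(1)$. There are three kinds of encounter.
\begin{itemize}
\item At the start, \eqref{eq:launch} shows that $w$ leaves slab $i$ with velocity $2\sqrt{\rho_i^*}\,x_i/|x_i|+o(1)$.
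\item If $j\notin I$, the incoming normal speed is bounded below by transversality. So $w$ crosses the slab, and its velocity changes by $o(1)$.
\item At a reflection, $j$ is a facet, so $\rho_j^*\ge\rho_i^*$. By Lemma~\ref{lem:bill}, the limiting normal speed $|z_j'|/|x_j|$ on entry lies strictly between $0$ and $2\sqrt{\rho_j^*}$. Hence $z_j$ decreases to a bounded value, at which $z_j'=0$ and $z_j''\ge c$. It then increases, and leaves the slab with its incoming normal speed up to $o(1)$.
\end{itemize}
Each passage lasts $O(\sqrt L)=o(L)$ units of fast time. This proves the claim.

Let $s^+\in\{\pm1\}^m$ be the sign vector of $\omega(u_0)$. The last ray of $\omega$ lies in $\Ch$, is parallel to no wall, and meets no further wall. Therefore $\rho^*\cdot s^+=M$, and
\begin{equation}\label{eq:exit}
s_j^+z_j(t_3)\ge cL,\qquad s_j^+\dot z_j(t_3)\ge c\sqrt N\qquad\text{for all }j\in[m].
\end{equation}

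\medskip\noindent\emph{Step 5: nearby trajectories.} Put $\mu=N\sum_j\sech^2z_j$ along the reference trajectory. By \eqref{eq:hist}, \eqref{eq:launch} and $t_3-t_2\le CL/\sqrt N$,
\[
\int_0^{t_1}\mu\le C\log T,\qquad \int_{t_1}^{t_3}\mu\le CL\sqrt N .
\]
Let $\xi$ be the difference between another trajectory and the reference one. A bounded shift of the argument changes $\sech^2$ by a bounded factor, and $|\tanh''|\le2\sech^2$. Since $|a|\le CN$, we have $|\ddot\xi+\gamma\dot\xi|\le C\mu|\xi|$ while $|\xi|\le1$.

On $[0,t_1]$, this gives $|\xi(t)|+|\dot\xi(t)|\le|\xi(0)|+C\int_0^t\mu|\xi|$. By Gr\"onwall's lemma, the left-hand side is at most $T^C|\xi(0)|$. On $[t_1,t_3]$, the quantity $N^{1/4}|\xi|+|\dot\xi|$ has logarithmic derivative at most $N^{1/4}+CN^{-1/4}\mu$. As $t_3-t_1\le L$, the total amplification is at most $\exp(CN^{1/4}L)=o(1/r)$.

Thus \eqref{eq:exit} holds, with a smaller $c$, for every trajectory with $|\xi(0)|\le2r$. The reference trajectory has $|w(0)|\le CL$. By \ref{A2}, these initial points have probability at least
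\[
cr^{D+1}e^{-CL^2}\ge e^{-CN^{1/3}} .
\]

\medskip\noindent\emph{Step 6: saturation.} Consider any of these trajectories. On $[t_3,t_3+1]$, the force on $w$ is $o(1)$, so $s_j^+\dot z_j\ge c\sqrt N$ persists. At time $t_3+1$ we therefore have $s_j^+z_j\ge2c_1\sqrt N$ and $s_j^+\dot z_j\ge0$ for all $j$, with some $c_1>0$.

Let $T'=\exp(c_1\sqrt N/2)$. While $t\le T'$ and all $s_j^+z_j\ge c_1\sqrt N$, the force on $w$ is at most $CT'e^{-2c_1\sqrt N}$. It can reduce $s_j^+z_j$ by at most $C(T')^2e^{-2c_1\sqrt N}=o(1)$. So these inequalities hold up to time $T'$. Integrating the equation for $a$ gives
\[
\gamma a(T')=U(T')\cdot s^++O(T)=(M+o(1))\,T' .
\]
Consequently $\E a(T')^2/T'\ge cT'e^{-CN^{1/3}}\to\infty$. This contradicts Lemma~\ref{lem:apriori}(i).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show that $\rho^*=0$. Suppose not, and keep the conventions of Appendix~\ref{app:eject}. By Proposition~\ref{prop:avg}, $|I|\ge2$.

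\subsection{Reduction to two data points}

If an entry pattern has $\rho^*\cdot s>0$, then \eqref{eq:hyp} holds with $N=CT$, which is impossible. Hence $M\le2\rho_i^*$ for the weakest facet $i$.

Suppose that $|I|\ge3$. By \ref{A3}, the inputs indexed by $I$ span at least three dimensions. So $\overline\Ch$ contains no subspace of codimension two, and it has at least three facets $i,j,k$. Again by \ref{A3}, there is a point $w$ on these three walls and on no other. Perturb $w$ and $-w$ slightly so that $z_i,z_j,z_k>0$. The values of the two resulting cones have average $\rho_i^*+\rho_j^*+\rho_k^*$. Thus $M\ge3\rho_i^*$, a contradiction.

So $|I|=2$, say $I=\{1,2\}$. Both indices are facets, and $M=\rho_1^*+\rho_2^*\le2\min(\rho_1^*,\rho_2^*)$. It follows that
\[
\rho_1^*=\rho_2^*=M/2,\qquad f_1^*+f_2^*=0,
\]
where the last equality comes from $\rho^*\cdot f^*=0$.

\subsection{The bound $g(t)=o(\sqrt t)$}

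Let $\Sigma$ be the set of sign vectors $(\sign z_j)_{j\ge3}$ of the points that lie on walls $1$ and $2$ and on no other wall. For $\sigma\in\Sigma$, both $(-1,1,\sigma)$ and $(1,-1,\sigma)$ are entry patterns, since both facets are weakest.

By \ref{A3}, the other walls cut distinct hyperplanes in $x_1^\perp\cap x_2^\perp$. So for each $j\ge3$, two elements of $\Sigma$ differ exactly in coordinate $j$. These entry patterns therefore span the hyperplane $(\rho^*)^\perp$. They also form a symmetric set, because $\Sigma=-\Sigma$. Hence $f^*$ is a \emph{nonnegative} combination of entry patterns.

Convexity gives $R(f)-R(f^*)\le\rho\cdot(f^*-f)$. Equation \eqref{eq:ode} gives
\[
\frac{d}{dt}\E\Big[a\dot a+\frac\gamma2a^2\Big]=\E\dot a^2+\rho\cdot f .
\]
Since $\En=R(f)-R(f^*)+K/2$, we obtain $\En+\frac{d}{dt}\E[a\dot a+\frac\gamma2a^2]\le\rho\cdot f^*+\frac32K$. Integrate, and use $\E[a\dot a]\ge-\frac\gamma4\E a^2-C$. This yields
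\begin{equation}\label{eq:virial}
c\,g(t)\le C+U(t)\cdot f^* .
\end{equation}

Suppose that $g(T_k)\ge c\sqrt{T_k}$ along a sequence $T_k\to\infty$. Let $T$ maximize $g(t)t^{-1/4}$ over $[1,T_k]$. Then $T\to\infty$, and
\[
g(T)\ge c\sqrt T,\qquad g(t)\le(t/T)^{1/4}g(T)\quad\text{for }1\le t\le T .
\]
By \eqref{eq:J}, $J(T)\le Cg(T)$. Every entry pattern $s$ is orthogonal to $\rho^*$, so $\sup_{t\le T}|U(t)\cdot s|\le N:=Cg(T)$.

By Lemma~\ref{lem:apriori}(i), $g\ge cg(T)$ on $[T/2,T]$. With \eqref{eq:virial}, this gives $\int_0^TU\cdot f^*\ge cNT$. Since $f^*$ is a nonnegative combination of finitely many entry patterns, one of them satisfies \eqref{eq:hyp} along a subsequence. This contradicts Proposition~\ref{prop:eject}.

Therefore $g(t)=o(\sqrt t)$, and $q(t)\to0$ by Lemma~\ref{lem:apriori}(ii). By \eqref{eq:eb}, $\int_t^{t+1}|\rho-\rho^*|\to0$. Together with Lemma~\ref{lem:apriori}(iii), this shows that
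\begin{equation}\label{eq:reg}
\rho(t)\to\rho^*,\qquad \int_t^{t+1}|\dot\rho|\to0 .
\end{equation}

\subsection{An escape region}

Write $h_*=h_{\rho^*}=\frac M2(\tanh z_1+\tanh z_2)$. Fix a large time $t_0$. In this subsection, $o(1)$ refers to $t_0\to\infty$.

Consider the trajectories with $|a(0)|\le C$ and $w(0)\in\Ch$ sufficiently far from all walls, depending on $t_0$. They have positive probability, and $w$ barely moves up to time $t_0$. By \eqref{eq:reg}, at that time they satisfy
\[
a\ge ct_0,\qquad \dot a=M/\gamma+o(1),\qquad |\dot w|\le1,\qquad h_{\rho}(w)=M+o(1).
\]
For a small constant $\beta>0$, define
\[
V=\frac{|\dot w|^2}{2a}+M-h_{\rho(t)}(w)-\beta\,\frac{\dot w\cdot\nabla h_*(w)}{a},
\]
so that $V(t_0)=o(1)$.

Consider the maximal interval starting at $t_0$ on which $V\le M/2$ and $\dot a\ge0$. There $a\ge ct_0$ and $h_\rho\le M+o(1)$. It follows that $|\dot w|^2/a\le C$, that $|\dot w|/a=o(1)$, and that $h_\rho(w)\ge M/2-o(1)$. The last bound keeps $\dot a\ge M/(3\gamma)$.

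Differentiating $V$, we find
\[
\dot V=-\Big(\gamma+\frac{\dot a}{2a}\Big)\frac{|\dot w|^2}{a}-\dot\rho\cdot\phi-\beta\nabla h_\rho\cdot\nabla h_*-\beta\,\frac{\dot w^\top\nabla^2h_*\,\dot w}{a}+\beta\Big(\gamma+\frac{\dot a}a\Big)\frac{\dot w\cdot\nabla h_*}{a}.
\]
If $\beta\sup\|\nabla^2h_*\|\le\gamma/2$, this gives
\[
\dot V\le-\frac\gamma2\,\frac{|\dot w|^2}{a}-\beta|\nabla h_*|^2+C|\dot\rho|+o(1).
\]

Suppose that $M/4\le V\le M/2$. Then either $|\dot w|^2/a\ge M/8$, or $h_*(w)\in[3M/8,7M/8]$. In the second case, $z_1$ and $z_2$ are not both large in absolute value. As $x_1,x_2$ are independent, $|\nabla h_*|\ge c$. In both cases, $\dot V\le-c+C|\dot\rho|$.

By \eqref{eq:reg}, $V$ can thus increase by only $o(1)$ during a stay in $[M/4,M/2]$. So it never reaches $M/2$, and $\dot a\ge M/(3\gamma)$ for all $t\ge t_0$. This happens with positive probability, which contradicts $\E a(t)^2=o(t)$. We conclude that $\rho^*=0$.

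\subsection{Exponential rate}

Since $\rho^*=0$, the vector $f^*$ minimizes $R$. Hence $0\le R(f)-R_{\min}\le\En\to0$. By \ref{A1}, $R(f)-R_{\min}$ is comparable to $|f-f^*|^2$ along the solution. For large $t$, the last term of \eqref{eq:eb} can therefore be absorbed, and $|f(t)-f^*|\le Cq(t)$. By Lemma~\ref{lem:apriori}(iii), the bound $Cq(t)$ holds on all of $[t,t+1]$. Consequently
\begin{equation}\label{eq:pl}
\En(t)=\En(t+1)+\gamma\bar K(t)\le\int_t^{t+1}\En+\gamma\bar K(t)\le CA(t)^2\bar K(t).
\end{equation}
If $\En$ vanishes at some time, it vanishes from then on. Otherwise, \eqref{eq:pl} gives
\[
\log\frac{A(t+1)}{A(t)}\le\frac{\bar K(t)^{1/2}}{A(t)}\le\frac{C\bar K(t)}{\sqrt{\En(t)}}\le C\Big(\sqrt{\En(t)}-\sqrt{\En(t+1)}\Big).
\]
Summing shows that $A$ is bounded. Then \eqref{eq:pl} becomes $\En(t)\le C(\En(t)-\En(t+1))$.

So $\En$ decays exponentially, and so do $R(f)-R_{\min}$ and $\rho$. By \eqref{eq:ode}, for some $\lambda>0$ we have $|\dot a|\le Ce^{-\lambda t}$, and then $|\dot w|\le C(1+|a(0)|)e^{-\lambda t}$. Integrating in time completes the proof. \qed

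\section{Proof of Theorem~\ref{thm:shb}}\label{app:shb}

We use \cite[Theorem 5.1]{WKM}. It applies here if $\partial_2\ell$ is bounded and Lipschitz. For each $T$ and $u>0$, it states that with probability at least $1-e^{-u^2}$,
\begin{equation}\label{eq:wkm}
\sup_{t\le T}\max_j|\Theta_{\lfloor t/\varepsilon\rfloor}(j)-\theta(t,j)|\le C_T\Big(\frac{\sqrt{\log n}+u}{\sqrt n}+\sqrt\varepsilon\big(\sqrt{D+\log n}+u\big)\Big).
\end{equation}
The condition on the loss can be arranged by modifying $\ell(y_i,\cdot)$ outside a large compact interval. This does not change the mean-field solution, and it does not change SHB on the event that the left-hand side of \eqref{eq:wkm} is at most $1$. Below, ``with high probability'' refers to $n\to\infty$ and $\varepsilon\log n\to0$.

\medskip\noindent\emph{Local contraction.} Write $\|\Theta\|^2=\frac1n\sum_j|\theta_j|^2$ and $\|\Theta\|_\infty=\max_j|\theta_j|$. Let $F(\Theta)$ be the risk minus $R_{\min}$, and let $\nabla F$ be its gradient for the norm $\|\cdot\|$. Then $G_k$ is an unbiased estimate of $\nabla F(\Theta_k)$. Wherever the output weights are bounded, $\nabla F$ is $C$-Lipschitz and $\|G_k\|_\infty\le C\sqrt{F(\Theta_k)}$, uniformly in $n$.

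By Theorem~\ref{thm:main}, $|w(\infty)-w(0)|\le C$. Since $w(0)$ has full support, the support of $\phi(w(\infty))$ contains the sign vector of every point off the walls. The walls are distinct, so these vectors span $\R^m$. Hence $\E[\phi(w(\infty))\phi(w(\infty))^\top]$ is positive definite.

Let $\Theta_\infty=(\theta(\infty,j))_j$ and $\mathcal O=\{\|\Theta-\Theta_\infty\|_\infty\le r_0\}$, with $r_0$ a small constant. With high probability, $\frac1n\sum_j\phi(w_j)\phi(w_j)^\top\succeq c\,\mathrm{Id}$ on $\mathcal O$. The derivatives in the output weights then give $\|\nabla F\|^2\ge cF$ on $\mathcal O$.

With $v_k=(\Theta_k-\Theta_{k-1})/\varepsilon$, the iteration reads $v_{k+1}=v_k-\varepsilon(\gamma v_k+G_k)$ and $\Theta_{k+1}=\Theta_k+\varepsilon v_{k+1}$. For small $\beta>0$, the quantity
\[
\mathcal L_k=F(\Theta_k)+\tfrac12\|v_k\|^2+\beta\langle\nabla F(\Theta_k),v_k\rangle
\]
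is comparable to $F(\Theta_k)+\|v_k\|^2$. Let $\E_k$ denote expectation given the past. If $\Theta_k\in\mathcal O$, a Taylor expansion gives
\[
\E_k\mathcal L_{k+1}\le\mathcal L_k-\varepsilon\Big((\gamma-C\beta)\|v_k\|^2+\beta\|\nabla F\|^2+\beta\gamma\langle\nabla F,v_k\rangle\Big)+C\varepsilon^2\mathcal L_k\le e^{-\lambda\varepsilon}\mathcal L_k
\]
for some $\lambda>0$, once $\beta$ and then $\varepsilon$ are small.

\medskip\noindent\emph{Entering and staying in $\mathcal O$.} Fix a small $\zeta>0$. Take $T$ large, depending on $\zeta$, and put $k_0=\lfloor T/\varepsilon\rfloor$. By \eqref{eq:wkm} and the law of large numbers, $f_k$ is uniformly close to $f(k\varepsilon)$ for $k\le k_0$, with high probability. Also $v_{k_0}=-\varepsilon\sum_{k<k_0}(1-\gamma\varepsilon)^{k_0-1-k}G_k$. By Theorem~\ref{thm:main}, with high probability,
\[
\|\Theta_{k_0}-\Theta_\infty\|_\infty+\|v_{k_0}\|_\infty+\sqrt{\mathcal L_{k_0}}\le\zeta .
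\]
The process $e^{\lambda\varepsilon(k-k_0)}\mathcal L_k$, stopped on leaving $\mathcal O$, is a nonnegative supermartingale. By the maximal inequality, it stays below $\zeta$ with conditional probability at least $1-\zeta$.

On this event, the $\|\cdot\|_\infty$-length of the path from step $k_0$ up to the exit time is at most
\[
C\Big(\|v_{k_0}\|_\infty+\varepsilon\sum_k\sqrt{\mathcal L_k}\Big)\le C\sqrt\zeta .
\]
For small $\zeta$, the path therefore never leaves $\mathcal O$. It converges, and it stays within $C\sqrt\zeta$ of $\Theta_\infty$. Together with \eqref{eq:wkm} and Theorem~\ref{thm:main}, this proves (i) and (ii).

For (iii), note that the functions $t\mapsto a(t,j)\phi(w(t,j))$ are independent, bounded and uniformly Lipschitz, and that they converge at a uniform rate as $t\to\infty$. So their average over a prescribed set of at least $n/2$ indices converges in probability to $f(t)$, uniformly in $t\ge0$. Applying (ii) with a smaller $\delta$ gives (iii). \qed

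\section{Technical lemmas}\label{app:tech}

\emph{Definable} means definable in the real field expanded by all restricted analytic functions and all powers $u\mapsto u^e$, $e\in\R$, on $(0,\infty)$. This structure is o-minimal and polynomially bounded \cite{Mil}. We use the following standard facts; see \cite{Mil} and \cite[Section 4]{DM}.
\begin{itemize}
\item A definable subset of $\R^m$ is null or has an interior point.
\item Definable choice and $C^1$ cell decomposition hold. A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
\item (Uniform asymptotics) For a definable $G:O\times(0,1)\to\R$, there is a finite set of exponents with the following property. For each $y\in O$, either $G(y,\delta)=0$ for all small $\delta$, or $\delta^{-e}G(y,\delta)$ has a finite nonzero limit as $\delta\downarrow0$ for one of these exponents $e$.
\end{itemize}
The next lemma is of the kind used to construct Verdier stratifications \cite{Loi}.

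\begin{lemma}\label{lem:log}
Let $O\subset\R^m$ be an open box and let $G:O\times(0,1)\to\R$ be definable. For almost every $y\in O$, there is $C$ such that, for all small $\delta$, $G$ is $C^1$ near $(y,\delta)$ and $|\nabla_yG(y,\delta)|\le C|G(y,\delta)|$.
\end{lemma}

\begin{proof}
The set of $y$ at which the conclusion fails is definable. Suppose that it contains an open box $O'$. By cell decomposition, we may shrink $O'$ and find $\delta_0>0$ such that, on $O'\times(0,\delta_0)$, the function $G$ is $C^1$ and each of $G,\partial_{y_1}G,\dots,\partial_{y_m}G$ has constant sign. If $G=0$ there, the conclusion holds on $O'$. Otherwise we shrink $O'$ again, so that $\delta^{-e}G(y,\delta)$ has a finite nonzero limit on $O'$ for one exponent $e$.

For each $i$, the limit of $\delta^{-e}|\partial_{y_i}G|$ exists in $[0,\infty]$. Suppose that it is infinite on a segment parallel to the $i$-th axis. By the constancy of sign and Fatou's lemma, the increment of $\delta^{-e}G$ along this segment would diverge, which is impossible. So the definable set on which this limit is infinite has empty interior, and is null. The conclusion thus holds almost everywhere on $O'$, a contradiction.
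\end{proof}

In the last lemma, $\Ch$ and the facet $i$ are as in Appendix~\ref{app:eject}. The finiteness of the number of reflections is classical \cite{Sin}; we include a short proof.

\begin{lemma}\label{lem:bill}
For almost every $p\in\overline\Ch\cap x_i^\perp$, the billiard path $\omega$ in $\overline\Ch$ that leaves $p$ in direction $x_i$ is defined for all time. It meets the $m$ walls finitely often, and never two of them at once. None of its segments is parallel to a wall, and none of its reflections occurs at normal incidence.
\end{lemma}

\begin{proof}
Each segment of $\omega$ is the image of a piece of the line $p+\R x_i$ under a product $Q$ of the reflections $S_k$. By \ref{A4}, no segment is parallel to a wall.

If $\omega$ meets two walls $j\ne k$ at once, then $p\in Q^{-1}(x_j^\perp\cap x_k^\perp)+\R x_i$. This is a proper subspace containing $x_i$, so it meets $x_i^\perp$ in a null subset of $x_i^\perp$. We exclude these countably many null sets.

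If $v_0$ is the initial velocity, then $|\omega(u)|^2=|p|^2+u^2|v_0|^2$. So $\omega\cdot\omega'>0$ for $u>0$. At a reflection in wall $j$ we have $\omega\perp x_j$, and hence $\omega'$ is not parallel to $x_j$.

Suppose that there are infinitely many reflections, with successive velocities $v_k$. Fix $w_0\in\Ch$. Each reflection adds to the velocity a positive multiple of some $x_j$ with $j\in I$. So $w_0\cdot v_k$ increases by at least $c|v_{k+1}-v_k|$. As the speed is constant, $v_k$ converges to a limit $v_\infty$.

Let $\Pi$ be the orthogonal projection onto the span of the $x_j$ whose walls are hit infinitely often. For such $j$, the sign of $v_k\cdot x_j$ changes infinitely often, so $\Pi v_\infty=0$. But reflections in these walls preserve $|\Pi v_k|$, which is therefore eventually constant and nonzero. This is a contradiction.

So $\omega$ has finitely many segments, and each of them meets each wall at most once.
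\end{proof}

\end{document}
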